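\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SL}{\mathrm{SL}_2}

\begin{document}
\title{The Lempel--Ziv complexity of $C^2$ functions\\ with finitely many inflections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A function $f$ is sampled and rounded on a grid of width $1/n$, and the string of increments is compressed by the Lempel--Ziv 77 algorithm. The function is assumed to be $C^2$ and to consist of finitely many convex and concave arcs. If the memory window $M$ satisfies $n^{1/3}\ll M\ll n$, the number of phrases is shown to be
\[
\Big(\kappa\int|f''(x)|^{1/3}\dd x+o(1)\Big)\,n^{2/3},
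\]
for every position of the grid. The algorithm therefore measures the affine arc length of the graph. The universal constant $\kappa>0$ is characterized by a random lattice, but is not found in closed form.\\
With unlimited memory the same formula holds for convex and for concave $f$. For other $f$ the algorithm can also copy between distant points with parallel tangents. The limit is determined when, for almost every slope, the values of $1/f''$ at these points are rationally independent. An example shows that without this condition there may be no limit. The proofs use Ratner's measure classification theorem.
\end{abstract}

\section{Introduction}

A common way to put a number on the complexity of an object is to store it in a file and compress the file. Apparent Complexity \cite{ACO14} applies this recipe to the smooth macroscopic profile of a physical system. For the output of a stationary ergodic source it is known what a Lempel--Ziv compressor measures, namely the entropy rate \cite{OW93}. A smooth profile is deterministic and not stationary, so this theory does not say which property of the profile is being measured.

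The question was raised by Ruijgrok \cite{Rui26}. He introduced the V-complexity
\[
V(f)=\frac14\Big(\int_a^b|f'(x)|^{1/2}\dd x\Big)^2,
\]
which counts the steps in an approximation of $f$ by step functions. He hypothesized that it is equivalent to the compressed size of a discretization of $f$, both for Run Length Encoding (RLE) and for the Lempel--Ziv 77 algorithm (LZ77).

The string compressed in \cite{Rui26} is the list of rounded heights. On a grid of width $1/n$ a nonconstant function takes on the order of $n$ different heights. Each new height costs a run and a phrase, so both algorithms are held at order $n$ by the growth of the alphabet. This paper compresses the differences between successive heights. Together with the first height they carry the same information, and their alphabet does not grow with $n$. This is the usual chain code of a curve.

On this string the two algorithms behave differently. Suppose that $f$ is $C^2$, has finitely many convex and concave arcs, and is not affine. RLE still produces on the order of $n$ runs. LZ77, with a window between $n^{1/3}$ and $n$ in order of magnitude, produces asymptotically $\kappa\,\Omega(f)\,n^{2/3}$ phrases, where
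\begin{align}
\Omega(f)=\int_a^b|f''(x)|^{1/3}\dd x
\end{align}
is the affine arc length of the graph. No averaging over $f$, over $n$ or over the position of the grid is involved. The integral $\Omega(f)$ also governs the best $L_1$ approximation by piecewise \emph{linear} functions \cite{BH75}. So the link between compression and approximation proposed in \cite{Rui26} takes an exact form for the increments, with linear pieces in place of steps.

The exponent $2/3$ is familiar from the geometry of numbers. It occurs in Jarn\'ik's bound for lattice points on a convex curve \cite{Jar26} and in the number of vertices of the integer hull of a disc \cite{BB91}. Affine length appears in related counting problems \cite{Bar95,Pet05}. The chain code of a convex curve is a product of digital straight segments \cite{BLPR09,DFF25}, and the number of its maximal straight segments is estimated up to a logarithmic factor in \cite{VLF09}. Lempel--Ziv type factorizations of digital straight lines are described by continued fractions \cite{BS06}. Together these results suggest an upper bound of order $n^{2/3}\log n$. No asymptotic formula for the Lempel--Ziv complexity of a curved graph seems to have been known, even for $f(x)=x^2$.

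Two ideas in the proof come from elsewhere. The use of Ratner's theorem on the space of translated lattices, to study lattice points near a parabola, is due to Elkies and McMullen \cite{EM04}. Marklof \cite{Mar03} used it for lattices with several translations. The rough upper bound adapts Vinogradov's elementary estimate for sums of fractional parts \cite{Vin54}.

Section \ref{main} defines the encoding and states the main result, and section \ref{examples} gives examples. In section \ref{memory} the window is removed, as in the original definition of Lempel--Ziv complexity \cite{LZ76}. The complexity is then no longer a local quantity, and arithmetic relations between distant parts of the graph begin to matter. Section \ref{cup} treats the diffusion of cream in coffee and section \ref{conclusion} lists what remains open. The proofs are in the appendices.

\section{Compression by copying}
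\label{main}

A function $f\in C^2([a,b])$ is called \emph{admissible} if $[a,b]$ is a finite union of intervals on each of which $f$ is convex or concave. Every real analytic function on $[a,b]$ is admissible.

Let $n$ be a large real number. The grid $\mathcal G_n$ is a translate of $n^{-1}\Z^2$, which may depend on $n$ in any way. Its columns in $[a,b]$ are at $u_k=u_0+k/n$, for $k=0,\dots,N$, and its rows are at $y_0+n^{-1}\Z$. Put
\begin{align}
\label{digit}
F(X)=n\big(f(u_0+X/n)-y_0\big),\qquad A_k=\lfloor F(k)\rfloor,\qquad w_k=A_k-A_{k-1}.
\end{align}
The string to be compressed is $w_1\dots w_N$. Its symbols satisfy $|w_k|\le\max|f'|+1$. Sampling at midpoints and rounding to the nearest row, as in \cite{Rui26}, is one choice of translate. A grid with $\Delta y=r\Delta x$ is obtained by replacing $f$ by $f/r$.

A run of $\ell$ equal symbols forces the mean slope along the run to be within $1/\ell$ of an integer. Runs therefore have bounded length wherever $f'$ stays away from the integers. This is why RLE needs on the order of $n$ runs when $f$ is not affine.

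LZ77 with window $M\geq1$ cuts the string into phrases from left to right \cite{ZL77}. The first phrase is $w_1$. Once $w_1\dots w_i$ has been read, the next phrase is the longest string $w_{i+1}\dots w_j$ for which there is an \emph{offset} $q$, with $1\le q\le\min(i,M)$, such that
\[
w_k=w_{k-q}\qquad\text{for } i<k<j .
\]
This phrase is said to \emph{start} at $u_i$. It is stored as its offset, its length and its last symbol. There is no upper limit on the length. The number of phrases is denoted by $z_n$, and the number that start in a set $J$ by $z_n(J)$.

The constant in the result comes from a copying problem without parameters. Let $L\subset\R^2$ be a random lattice of covolume one, chosen with the $\SL(\R)$-invariant probability measure. Let $\Lambda$ be a uniformly random translate of $L$. Color a point $(t,y)\in\Lambda$ black if $y\le t^2/2$ and white otherwise. Call an interval $I$ \emph{copied} if there is a vector $v=(v_1,v_2)\in L$, with $v_1>0$, such that $P$ and $P-v$ have the same color for every $P\in\Lambda$ with abscissa in $I$. Let $Z(T)$ be the least number of copied intervals that cover $[0,T]$, and define
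\begin{align}
\label{kappa}
\kappa=\lim_{T\to\infty}\mathbb E\,Z(T)/T .
\end{align}

\begin{theorem}
\label{thm1}
The limit (\ref{kappa}) exists and $0<\kappa<\infty$. Let $f$ be admissible and let $n\to\infty$.
\begin{itemize}
\item[(a)] If $M/n^{1/3}\to\infty$ and $M/n\to0$, then for every interval $J\subset[a,b]$
\begin{align}
\label{law}
n^{-2/3}z_n(J)\longrightarrow\kappa\int_J|f''(x)|^{1/3}\dd x .
\end{align}
In particular, $z_n=(\kappa\,\Omega(f)+o(1))\,n^{2/3}$.
\item[(b)] Let $M$ be as in (a). Suppose that offsets and lengths are stored in a code which uses $(1+o(1))\log_2k$ bits for a large integer $k$, such as the Elias delta code. Then the number of bits in the compressed file is
\[
\big(\tfrac23\,\kappa\,\Omega(f)+o(1)\big)\,n^{2/3}\log_2n .
\]
\item[(c)] If $M/n^{1/3}\to0$ and $f$ is not affine, then $n^{-2/3}z_n\to\infty$.
\end{itemize}
\end{theorem}

The proof is given in Appendices A, B and C.

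The scale can be understood as follows. Over $\ell$ columns the graph leaves its tangent by about $\ell^2/n$ rows, so the area between the two is about $\ell^3/n$ grid cells. The grid starts to register the curvature when this area is of order one, which happens at $\ell\approx n^{1/3}$. After an affine change of coordinates adapted to this scale, the graph looks like a parabola and the grid looks like $\Lambda$.

Part (a) shows that phrases are distributed with density proportional to $|f''|^{1/3}$, like the knots of an optimal piecewise linear approximation in $L_1$. Part (c) shows that $n^{1/3}$ is the threshold for the memory. In particular, a program with a fixed window eventually falls outside the range of (\ref{law}).

\section{Examples}
\label{examples}
In this section the window is as in Theorem \ref{thm1}(a).
\begin{itemize}
\item[(a)] \textbf{Quadratic functions}. For $f(x)=x^2+\lambda x$ on $[-1,1]$,
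\[
z_n\sim 2^{4/3}\kappa\,n^{2/3}
\]
for every $\lambda$, rational or not. The V-complexity tends to infinity with $\lambda$.

\item[(b)] \textbf{Power functions}. For $f(x)=x^\alpha$ on $[0,1]$, with $\alpha\ge2$,
\[
\Omega(f)=\frac{3\,(\alpha(\alpha-1))^{1/3}}{\alpha+1}.
\]
For $\alpha=1$, where the V-complexity of the power functions is largest, $\Omega(f)=0$.

\item[(c)] \textbf{Oscillating functions}. For $f(x)=k^{-2}\cos(k\pi x)$ on $[0,1]$, with $k$ a positive integer, $\Omega(f)$ does not depend on $k$, whereas $V(f)$ is proportional to $1/k$. Together with (a), this shows that neither measure controls the other.

\item[(d)] \textbf{Infinitely many inflections}. Smoothness alone does not give Theorem \ref{thm1}. Take $\mathcal G_n=n^{-1}\Z^2$ and $n_j=2^{j^2}$. Place narrow negative bumps at any chosen set of columns of $\mathcal G_{n_j}$ in $(2^{-j},2^{1-j})$. If the bumps are shallow enough, their sum over all $j$ is a $C^\infty$ function on $[0,1]$. Its heights contain an arbitrary pattern of the values $0$ and $-1$ on $2^{-j}n_j-1$ columns. There are at most $n^{O(z)}$ strings with at most $z$ phrases, so the patterns can be chosen such that $z_{n_j}\ge n_j^{1-o(1)}$.
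\end{itemize}

\section{Complexity and memory}
\label{memory}
Now let $M=\infty$. A piece of the string can then also be copied from an earlier arc of the graph, near a point with the same slope.

\subsection{Parallel tangents}
Call $x$ \emph{regular} if every $x'\in[a,b]$ with $f'(x')=f'(x)$ lies in $(a,b)$ and has $f''(x')\ne0$. The regular points form an open set $R$. By Sard's theorem for $f'$, almost every point with $f''(x)\neq0$ is regular. For $x\in R$, let
\[
x_1<x_2<\dots<x_m=x
\]
be the points of $[a,x]$ where the slope equals $f'(x)$, and put
\[
\bc(x)=\big(f''(x_1),\dots,f''(x_m)\big).
\]
On each component of $R$ the number $m$ is constant and the $x_i$ are $C^1$ functions of $x$. Let $R_1$ be the part of $R$ where $m=1$. It is open, and it is nonempty unless $f$ is affine.

The function $f$ is called \emph{non-resonant} if, for almost every $x\in R$, the numbers $1/f''(x_1),\dots,1/f''(x_m)$ are linearly independent over $\mathbb Q$. Convex and concave functions are non-resonant, since for them $R=R_1$.

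Non-resonance is typical in the following sense. Cut an admissible graph where it changes between convex and concave, enlarge the $j$th arc by a factor $\lambda_j>0$, and join the arcs again. Slopes are preserved and $1/f''$ is multiplied by $\lambda_j$. Each arc contains at most one $x_i$. By Fubini's theorem the new function is non-resonant for almost all choices of the factors.

\subsection{Copying from several parabolas}
Let $\bc=(c_1,\dots,c_m)$ be a list of nonzero numbers, and let $\bL=(\Lambda_1,\dots,\Lambda_m)$ be translates of one lattice $L$ of covolume one. Color $(t,y)\in\Lambda_i$ black if $y\le c_it^2/2$ and white otherwise.

A \emph{pointer} is a pair $(i,v)$ with $\Lambda_m-v=\Lambda_i$, where $v_1>0$ is required if $i=m$. A \emph{mismatch} of the pointer is a point $P\in\Lambda_m$ whose color differs from that of $P-v\in\Lambda_i$. An interval is \emph{copied} if some pointer has no mismatch with abscissa in that interval. Let $Z(\bc,\bL,T)$ be the least number of copied intervals that cover $[0,T]$.

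Write $\bar Z(\bc,T)$ for the mean of this number when $L$ is random as before and, given $L$, the $m$ translates are independent and uniform. Define
\begin{align}
\label{K}
K(\bc)=\lim_{T\to\infty}\bar Z(\bc,T)/T .
\end{align}
Lemma \ref{const} shows that the limit exists, that $K(c)=\kappa|c|^{1/3}$ when $m=1$, and that $0<K(\bc)\le\kappa|c_m|^{1/3}$ in general.

\begin{theorem}
\label{thm2}
Let $f$ be admissible, let $M=\infty$ and let $n\to\infty$.
\begin{itemize}
\item[(a)] If $f$ is non-resonant, then
\[
n^{-2/3}z_n\longrightarrow\int_R K(\bc(x))\dd x .
\]
For convex and for concave $f$ the limit is $\kappa\,\Omega(f)$.
\item[(b)] In all cases,
\[
\kappa\int_{R_1}|f''|^{1/3}\dd x\le\liminf n^{-2/3}z_n\le\limsup n^{-2/3}z_n\le\kappa\,\Omega(f).
\]
Thus $z_n$ has exact order $n^{2/3}$ unless $f$ is affine.
\item[(c)] There is an admissible $f$ on $[0,2]$ for which $n^{-2/3}z_n$ has no limit as $2n$ runs through the integers, with $\mathcal G_n=n^{-1}\Z^2$.
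\end{itemize}
\end{theorem}

The proof is completed in Appendix C. In the example for part (c), the leading term of $z_n$ depends on whether the number of grid intervals is even or odd.

\section{Compression in a cup}
\label{cup}
The cream density in the model of \cite{Rui26} solves $u_t=u_{xx}$ on $[-1,1]$, with Neumann boundary conditions and a unit step at $x=0$ as initial condition. For $t>0$ the profile is analytic, so Theorem \ref{thm1} applies. With window and coding as in part (b), the size of the file at a fixed time $t$ is asymptotically proportional to
\[
\Omega(u(\cdot,t))=\int_{-1}^1|u_t(x,t)|^{1/3}\dd x .
\]
For small $t$ the method of images gives $u_{xx}=x\,e^{-x^2/4t}/(4\sqrt\pi\,t^{3/2})$, up to an exponentially small error. For large $t$ the first Fourier mode dominates. Hence
\[
\Omega\sim(36/\sqrt\pi)^{1/3}\,\Gamma(2/3)\,t^{1/6}\quad(t\to0),\qquad
\Omega\sim C e^{-\pi^2t/12}\quad(t\to\infty),
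\]
with $C>0$. The normalized file size rises from zero and returns to zero.

The same approximations show that $V$ has order $t^{1/2}$ and $e^{-\pi^2t/4}$ in these limits. So for this particular family $\Omega^3/V$ stays between two positive constants, although section \ref{examples} shows that there is no such relation in general.

\section{Conclusion}
\label{conclusion}
On the increments of an admissible function, LZ77 with a window in the range $n^{1/3}\ll M\ll n$ measures affine arc length. With unlimited memory it does the same for convex and concave functions. For other non-resonant functions it measures a quantity that couples all points with parallel tangents.

Several questions remain. No closed form for $\kappa$ or $K$ has been obtained, and the proof gives no rate of convergence. For resonant functions and unlimited memory, Theorem \ref{thm2} gives the order of growth but does not decide which functions have a limit. Finally, the theorems concern the increments. They do not settle the hypothesis of \cite{Rui26} for the string of heights, but they show that it does not carry over to this recoding of the same data.

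\newpage
\section*{Appendix A}
This appendix translates the algorithm into geometry and proves a rough upper bound.

Color a point of $\mathcal G_n$ over $[a,b]$ black if it is on or below the graph of $f$, and white otherwise. A block of consecutive columns $\{i,\dots,j\}$ is \emph{copyable} if there are integers $q$ and $p$, with $1\le q\le\min(i,M)$, such that
\[
A_k=A_{k-q}+p\qquad\text{for } i\le k\le j.
\]
Equivalently, each grid point in these columns has the same color as its translate by $-(q,p)/n$. A single column $i\ge1$ is copyable, and so is every sub-block of a copyable block.

If $u_i$ and $u_j$ are successive starts and $i\geq 1$, then $\{i,\dots,j-1\}$ is copyable. The block $\{i,\dots,j\}$ is not, because the phrase is as long as possible. So a copyable block contains at most one start. Consider a block that avoids column $0$ and contains $S$ starts, and let $Z$ be the least number of copyable blocks into which it can be split. Then
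\begin{align}
\label{SZ}
Z-1\le S\le Z .
\end{align}

\begin{lemma}
\label{rough}
Let $1\le\ell\le M$ be an integer. Suppose that $F$ is convex or concave on $[i-\ell,i+\ell]\subset[0,N]$ and that $|F''|\le\beta$ there. Put $E=1+\beta\ell^3$. Then $\{i,\dots,i+\ell\}$ can be split into at most $29E$ copyable blocks.
\end{lemma}
\textbf{Proof}: Dirichlet's theorem gives coprime $p,q$ with $1\le q\le\ell$ and $|F'(i)-p/q|\le1/(q\ell)$. On $[i-\ell,i+\ell]$ it follows that
\[
|F'-p/q|\le\delta,\qquad\text{where }\delta=E/(q\ell).
\]
For $i\le k\le i+\ell$ put
\[
d_k=F(k)-F(k-q)-p,\qquad D_k=A_k-A_{k-q}-p .
\]
The sequence $d_k$ is monotone and $|d_k|\le q\delta$. Moreover $D_k\ge0$ if $d_k\ge0$, and $D_k\le0$ if $d_k\le0$. So the block is the union of at most two ranges on which $D_k$ does not change sign.

Let $\Sigma(j)$ be the sum of the fractional parts of $F(j-q+1),\dots,F(j)$. On a range $k_0\le k\le k_1$,
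\begin{align}
\label{tele}
\sum D_k=\sum d_k-\Sigma(k_1)+\Sigma(k_0-1).
\end{align}
For any real $\gamma$, the fractional parts of $\gamma+pk/q$ at $q$ consecutive integers $k$ add up to a number within $1/2$ of $q/2$. On $q$ consecutive integers, $F(k)$ lies between $\gamma-q\delta+pk/q$ and $\gamma+q\delta+pk/q$ for a suitable $\gamma$. Taking integer parts and summing gives
\[
|\Sigma(j)-q/2|\le\tfrac12+2q^2\delta\le\tfrac12+2E .
\]
By (\ref{tele}), $\sum|D_k|\le2E+1+4E\le7E$ on each range. Thus at most $14E$ columns have $D_k\ne0$. Each of these is copyable on its own, and the stretches between them are copyable by $(q,p)$. \qed

\begin{lemma}
\label{upper}
Let $M/n^{1/3}\to\infty$, where $M=\infty$ is allowed. For every finite union of intervals $Y\subset[a,b]$,
\[
\limsup n^{-2/3}z_n(Y)\le58\int_Y|f''|^{1/3}\dd x .
\]
\end{lemma}
\textbf{Proof}: First let $Y$ be an interval on which $f$ is convex or concave and $|f''|\le B$, with $B>0$. Then $|F''|\le B/n$. Take $\ell=\lfloor(n/B)^{1/3}\rfloor$. Apart from its first column, cover $Y$ by $O(\log n)$ blocks of doubling length, followed by at most $n|Y|/\ell+1$ blocks of length $\ell$. Lemma \ref{rough} applies to each block with $E\le2$. Hence $\limsup n^{-2/3}z_n(Y)\le58B^{1/3}|Y|$. The general case follows by subdividing $Y$ and taking upper Riemann sums. \qed

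\section*{Appendix B}
This appendix determines the joint distribution of the grid near points with parallel tangents.

Let $X_0$ be the space of lattices of covolume one. Let $X_m$ be the space of $m$-tuples of translates of a common $L\in X_0$. The group $G=\SL(\R)\ltimes(\R^2)^m$ acts by
\[
(g;\xi_1,\dots,\xi_m)\,\bL=(g\Lambda_1+\xi_1,\dots,g\Lambda_m+\xi_m),
\]
and $X_m=G/\Gamma$ with $\Gamma=\SL(\Z)\ltimes(\Z^2)^m$. The invariant probability measure $\mu_m$ is the distribution used in (\ref{K}). The projection $X_m\to X_0$ is proper, and its fibers are tori.

The following published results are used.
\begin{itemize}
\item[(H)] The horocycle flow is ergodic for $\mu_0$. If $s$ is a random variable with a density, then
\[
\begin{pmatrix}\sigma^{-1}&0\\0&\sigma\end{pmatrix}\begin{pmatrix}1&0\\-s&1\end{pmatrix}\Z^2
\]
converges in distribution to $\mu_0$ as $\sigma\to\infty$. This is the equidistribution of expanding horocycle arcs, see \cite{EsM93,Str04}.
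\item[(R)] Let $U$ be an Ad-unipotent one-parameter subgroup of $G$. Every ergodic $U$-invariant probability measure on $G/\Gamma$ is the $H$-invariant measure on a closed orbit of some closed connected subgroup $H\supset U$ \cite{Rat91}.
\end{itemize}

For a list $\bc$ of nonzero numbers, let $U^{\bc}_\eta\in G$ act on the $i$th translate by
\begin{align}
\label{flow}
(t,y)\mapsto\Big(t-\frac\eta{c_i},\;y-\eta t+\frac{\eta^2}{2c_i}\Big),\qquad\eta\in\R .
\end{align}
This is a unipotent one-parameter subgroup, which projects to a horocycle flow on $X_0$. The map (\ref{flow}) preserves $y-c_it^2/2$.

\begin{lemma}
\label{rigid}
Let $1/c_1,\dots,1/c_m$ be linearly independent over $\mathbb Q$. Then $\mu_m$ is the only $U^{\bc}$-invariant probability measure on $X_m$ that projects to $\mu_0$, and it is ergodic.
\end{lemma}
\textbf{Proof}: Since $\mu_0$ is ergodic, almost every ergodic component of such a measure also projects to $\mu_0$. It is enough to show that each of these components equals $\mu_m$. Let $H$ and the closed orbit $O$ be given by (R). The image of $H$ in $\SL(\R)$ has an orbit of full measure in $X_0$. So it has dimension three and equals $\SL(\R)$.

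View $H_0=H\cap(\R^2)^m$ as an additive group of $2\times m$ matrices. It is normal in $H$, so it is invariant under left multiplication by $\SL(\R)$. The ring generated by $\SL(\R)$ consists of all real $2\times2$ matrices. Therefore $H_0$ is the set of matrices whose two rows lie in some linear subspace $W\subset\R^m$.

This subspace is rational. Indeed, let $\mathbb T=(\R^2/\Z^2)^m$ be the fiber over $\Z^2$ and choose a point of $O\cap\mathbb T$. Its orbit map $H\to O$ is open, because $O$ is closed. The preimage of $\mathbb T$ is the group of elements of $H$ with linear part in $\SL(\Z)$, and $H_0$ is open in this group. So the $H_0$-orbits are open in $O\cap\mathbb T$. They partition this compact set, so they are also closed. A linear subspace with a closed orbit in $\mathbb T$ is rational.

Suppose that $W\ne\R^m$, and take a nonzero $k\in\Z^m$ orthogonal to $W$. Define a homomorphism from $G$ to the affine maps of the plane by
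\[
\psi(g;\xi_1,\dots,\xi_m)=\Big(g;\sum k_i\xi_i\Big).
\]
The group $\psi(H)$ contains no nonzero translation, so taking the linear part is an isomorphism from $\psi(H)$ to $\SL(\R)$. The element with linear part $-I$ is therefore central in $\psi(H)$. It has a unique fixed point, which must then be fixed by all of $\psi(H)$. But $\psi(U^{\bc}_1)$ changes the abscissa of every point by $-\sum k_i/c_i\ne0$. This is a contradiction, so $W=\R^m$ and $H=G$. \qed

\medskip
Define the chart at $x$ by
\[
\Phi_{n,x}(u,y)=\Big(n^{2/3}(u-x),\;n^{4/3}\big(y-f(x)-f'(x)(u-x)\big)\Big).
\]
It maps the graph of $f$ to the graph of a function $f_{n,x}$ with
\begin{align}
\label{zoom}
f_{n,x}(0)=f_{n,x}'(0)=0,\qquad f_{n,x}''(t)=f''(x+tn^{-2/3}).
\end{align}
It maps $\mathcal G_n$ to a translate of the lattice in (H), with $\sigma=n^{1/3}$ and $s=f'(x)$. Charts at points of equal slope have the same linear part. So for $x\in R$,
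\[
\bL_n(x)=\big(\Phi_{n,x_1}(\mathcal G_n),\dots,\Phi_{n,x_m}(\mathcal G_n)\big)\in X_m .
\]

\begin{theorem}
\label{equi}
Let $x$ be uniformly distributed on a compact interval $J\subset R$. The distributions of $(x,\bL_n(x))$ are tight as $n\to\infty$. Let $\nu$ be a subsequential limit, with conditional measures $\nu_x$ on $X_m$. Then for almost every $x$:
\begin{itemize}
\item[(a)] each $\Lambda_i$ has distribution $\mu_1$ under $\nu_x$;
\item[(b)] if $1/f''(x_1),\dots,1/f''(x_m)$ are linearly independent over $\mathbb Q$, then $\nu_x=\mu_m$.
\end{itemize}
\end{theorem}
\textbf{Proof}: On $J$ the function $f'$ is a diffeomorphism. Applying (H) on each subinterval shows that $x$ and the underlying lattice converge jointly to the product of the uniform measure and $\mu_0$. This gives tightness, and it shows that almost every $\nu_x$ projects to $\mu_0$.

Fix $\tau\in\R$ and replace $x$ by $x'=x+\tau n^{-2/3}$. Write
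\[
f'(x')=f'(x)+\eta n^{-2/3},\qquad x_i'=x_i+\tau_in^{-2/3}.
\]
Then $\eta\to\tau f''(x)$ and $\tau_i\to\tau f''(x)/f''(x_i)$, uniformly on $J$. The change of chart is
\[
\Phi_{n,x_i'}\Phi_{n,x_i}^{-1}(t,y)=\big(t-\tau_i,\;y-f_{n,x_i}(\tau_i)-\eta\,(t-\tau_i)\big).
\]
By (\ref{zoom}) and (\ref{flow}), $\bL_n(x')=\gamma_n(x)\bL_n(x)$, where $\gamma_n(x)\in G$ tends to $U^{\bc(x)}_{\tau f''(x)}$ uniformly on $J$.

Let $\varphi$ be continuous with compact support in $\operatorname{int}(J)\times X_m$. Substituting $x'$ for $x$ and using uniform continuity gives
\[
\int_J\varphi\big(x,\bL_n(x)\big)\dd x=\int_J\varphi\big(x,U^{\bc(x)}_{\tau f''(x)}\bL_n(x)\big)\dd x+o(1).
\]
Hence $\nu$ is invariant under $(x,\bL)\mapsto(x,U^{\bc(x)}_{\tau f''(x)}\bL)$. Using all rational $\tau$ shows that almost every $\nu_x$ is $U^{\bc(x)}$-invariant. Lemma \ref{rigid} gives (b). Its case $m=1$, where the hypothesis always holds, gives (a). \qed

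\section*{Appendix C}
This appendix passes to the limit in the algorithm. Two cases are treated together. If $M=\infty$, then $m$, $x_i$ and $\bc(x)$ are as in section \ref{memory}. If $M=o(n)$, only the last point of the list is kept, so that $m=1$, $x_1=x$ and $\bc(x)=f''(x)$.

Fix $T>0$ and a compact interval $J\subset R$. For $x\in J$, let $Z_n(x)$ be the least number of copyable blocks into which the columns in $[x,x+Tn^{-2/3})$ can be split.

Call $(x,\bL)$ \emph{generic} if $L$ has no nonzero vertical vector, no point of any $\Lambda_i$ is on its parabola, and no point of $\Lambda_m$ has abscissa $0$ or $T$. By Theorem \ref{equi}(a), this holds almost surely for every limit $\nu$. A generic configuration has the following properties.
\begin{itemize}
\item Distinct points of $\Lambda_m$ have distinct abscissas. By Kronecker's theorem, points of both colors lie over every open interval.
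\item A pointer has finitely many mismatches over a bounded interval, since they lie between two parabolas. So every copied interval is contained in an open copied interval.
\item Every one-point interval is copied. There is at most one point of $\Lambda_m$ over it, and a point of the same color can be found further to the left.
\end{itemize}

A \emph{good sequence} is a sequence of values $n\to\infty$, with points $x^n\in J$, such that $(x^n,\bL_n(x^n))$ tends to a generic $(x,\bL)$. Along such a sequence, write $\bL_n(x^n)=(g_n;\xi_{n,1},\dots,\xi_{n,m})\bL$ with group elements tending to the identity. Put
\[
\phi_{n,i}(P)=\Phi_{n,x_i^n}^{-1}(g_nP+\xi_{n,i}).
\]
This map takes $\Lambda_i$ onto $\mathcal G_n$. By (\ref{zoom}), a fixed $P\in\Lambda_i$ has the same color as $\phi_{n,i}(P)$ for large $n$.

The maps $\phi_{n,1},\dots,\phi_{n,m}$ have the same linear part. So for each $n$ and $i$, the identity
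\begin{align}
\label{corr}
\phi_{n,i}(P-v)=\phi_{n,m}(P)-(q,p)/n\qquad\text{for all }P
\end{align}
is a bijection between the vectors $v$ with $\Lambda_m-v=\Lambda_i$ and the pairs $(q,p)\in\Z^2$. For fixed $(i,v)$,
\begin{align}
\label{offset}
q=(v_1+o(1))\,n^{1/3}\quad\text{if }i=m,\qquad q=(x-x_i+o(1))\,n\quad\text{if }i<m .
\end{align}
A column is said to lie \emph{over} $I$ if its abscissa in the chart $\Phi_{n,x^n}$ belongs to $I$.

The algorithm can choose from a growing number of offsets. The next lemma shows that all useful ones are visible in the limit.

\begin{lemma}
\label{compact}
Let $I$ be a bounded open interval. Suppose that along a good sequence the columns over $I$ are copyable by $(q_n,p_n)$. Then, along a subsequence, $(q_n,p_n)$ corresponds under (\ref{corr}) to one fixed pointer $(i,v)$.
\end{lemma}
\textbf{Proof}: Translate the graph of $f$ by $(q_n,p_n)/n$. In the chart $\Phi_{n,x^n}$ this is the graph of a function $h_n$, defined at least between the first and last columns over $I$. It satisfies $|h_n''|\le\max|f''|$.

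Choose three points of $\Lambda_m$ with abscissas $t_1<t_2<t_3$ in $I$, colored white, black and white. For large $n$ their images in the chart lie above, on or below, and above the graph of $h_n$, respectively. Put $\alpha=h_n(t_2)$ and $\beta=h_n'(t_2)$. Taylor's formula gives
\[
\alpha+\beta(t_1-t_2+o(1))\le C,\quad \alpha+o(1)\beta\ge-C,\quad \alpha+\beta(t_3-t_2+o(1))\le C,
\]
with $C$ independent of $n$. It follows that $\alpha$ and $\beta$ are bounded.

Put $\zeta_n=x^n+t_2n^{-2/3}-q_n/n\in[a,b]$. The bound on $\beta$ says that
\[
f'(\zeta_n)=f'(x^n)+O(n^{-2/3}).
\]
Every limit point of $\zeta_n$ therefore lies in $[a,x]$ and has slope $f'(x)$. If $M=o(n)$, it equals $x$. In both cases $\zeta_n\to x_i$ along a subsequence, for some $i\le m$. Since $f''(x_i)\ne0$ and $f'(x_i^n)=f'(x^n)$, in fact $\zeta_n=x_i^n+O(n^{-2/3})$.

Read from the chart at $x^n$ to the chart at $x_i^n$, the shift by $-(q_n,p_n)/n$ is a translation. It sends the bounded point $(t_2,\alpha)$ to a point on the graph of $f_{n,x_i^n}$ with bounded abscissa. So this translation is bounded, and hence so is the vector $v$ in (\ref{corr}). These vectors lie in a fixed discrete set, so $v$ is constant along a further subsequence.

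If $i=m$, then $q_n\ge1$ and (\ref{offset}) give $v\ne0$ and $v_1\ge0$. Since $L$ has no vertical vector, $v_1>0$. \qed

\begin{lemma}
\label{limit}
Let $M/n^{1/3}\to\infty$. Along every good sequence, $Z_n(x^n)\to Z(\bc(x),\bL,T)$.
\end{lemma}
\textbf{Proof}: Let $I$ be a compact interval copied by $(i,v)$. Then the columns over $I$ are copyable for large $n$. Indeed, by (\ref{offset}) the corresponding $q$ is an allowed offset. A grid point over $I$ whose color differs from that of its translate lies, in the chart, between two uniformly bounded curves. It therefore equals $\phi_{n,m}(P)$ for $P$ in a fixed finite set. If one $P$ occurred infinitely often, it would be a mismatch with abscissa in $I$, which is impossible.

A cover of $[0,T]$ by copied intervals can be enlarged to a cover by open copied intervals, and then shrunk to one by equally many compact copied intervals. Hence $\limsup Z_n(x^n)\le Z$.

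Conversely, suppose that $Z_n(x^n)=k$ along a subsequence. Partition $[0,T)$ into intervals $I_{n,1},\dots,I_{n,k}$, each carrying a copyable block. After passing to a subsequence, the endpoints converge to $0=e_0\le\dots\le e_k=T$.

For every $j$ with $e_{j-1}<e_j$, apply Lemma \ref{compact} to a smaller interval inside $(e_{j-1},e_j)$. Along a further subsequence, the $j$th block is then copied by one fixed pointer. If the column of $\phi_{n,m}(P)$ lies over $I_{n,j}$ infinitely often, $P$ is not a mismatch of this pointer. In particular $(e_{j-1},e_j)$ is copied.

It remains to cover the endpoints. An endpoint that is not an abscissa of $\Lambda_m$ can be added to an adjacent nonempty interval. Any other endpoint $e$ lies in $(0,T)$ and is the abscissa of exactly one $P$. For some $j$, the column of $\phi_{n,m}(P)$ lies over $I_{n,j}$ infinitely often. Then $e\in\{e_{j-1},e_j\}$, and $e$ can be added to the $j$th interval. If $e_{j-1}=e_j$ this gives a one-point interval, which is copied as well. So $Z\le k$. \qed

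\medskip
Let $M/n^{1/3}\to\infty$. Since $f''$ does not vanish near $J$, Lemma \ref{rough} with $\ell=\lfloor n^{1/3}\rfloor$ bounds $Z_n$ uniformly in a neighborhood of $J$. Consider a sequence along which the distributions in Theorem \ref{equi} converge to $\nu$. Skorokhod's representation theorem, Lemma \ref{limit} and bounded convergence give
\begin{align}
\label{mean}
\frac1{|J|}\int_JZ_n(x)\dd x\longrightarrow\int Z(\bc(x),\bL,T)\dd\nu .
\end{align}
Let $S_n(x)$ be the number of starts in $[x,x+Tn^{-2/3})$. Each start is counted for a set of $x$ of length $Tn^{-2/3}$, and only boundedly many starts are within this distance of an end of $J$. Thus
\begin{align}
\label{count}
n^{-2/3}z_n(J)=\frac1T\int_JS_n(x)\dd x+o(1),\qquad Z_n-1\le S_n\le Z_n ,
\end{align}
where the inequalities are (\ref{SZ}).

\begin{lemma}
\label{break}
Fix $\bc$. Let $\bL$ be random, with each $\Lambda_i$ distributed according to $\mu_1$. Suppose that almost surely $\Lambda_i\ne\Lambda_m$ for every $i<m$ with $c_i=c_m$. Then almost surely $Z(\bc,\bL,T)\ge2$ for all large $T$.
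\end{lemma}
\textbf{Proof}: A pointer $(i,v)$ compares $c_mt^2/2$ with $h(t)=c_i(t-v_1)^2/2+v_2$. The three-point argument of Lemma \ref{compact}, applied to $h$, bounds $v$ if the pointer copies $[0,1]$. So only finitely many pointers copy $[0,1]$, and it suffices to show that each has a mismatch with positive abscissa.

By the hypothesis, $h(t)-c_mt^2/2$ is a nonzero polynomial. For large $t$ it has constant sign and absolute value greater than some $\delta>0$. With positive probability, $\Lambda_m$ has a point with $0<t<1$ and $0<y-c_mt^2/2<\delta$. The flow (\ref{flow}) is ergodic for $\mu_1$, by Lemma \ref{rigid}. So almost surely, for every rational $\delta>0$, there are points with $0<y-c_mt^2/2<\delta$ and arbitrarily large $t$. The same holds just below the parabola. One of these two families contains a mismatch. \qed

\begin{lemma}
\label{const}
The limit (\ref{K}) exists, and for every $T>0$
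\begin{align}
\label{sand}
K(\bc)\,T\le\bar Z(\bc,T)\le K(\bc)\,T+1 .
\end{align}
Moreover $0<K(\bc)\le K(c_m)=\kappa|c_m|^{1/3}<\infty$.
\end{lemma}
\textbf{Proof}: Discarding the pointers with $i<m$ shows that $\bar Z(\bc,T)\le\bar Z(c_m,T)$. The latter is finite, by (\ref{mean}) for $f(x)=c_mx^2/2$.

The flow $U^{\bc}$ preserves $\mu_m$ and the colors, takes pointers to pointers, and shifts the abscissas of $\Lambda_m$. So all intervals of length $T$ have the same expected covering number. A minimal cover can be taken to be a partition, and cutting at a point splits only one member. Hence
\[
\bar Z(\bc,T)+\bar Z(\bc,T')-1\le\bar Z(\bc,T+T')\le\bar Z(\bc,T)+\bar Z(\bc,T').
\]
Since $\bar Z$ is nondecreasing in $T$, Fekete's lemma gives the limit and (\ref{sand}). By Lemma \ref{break}, $\bar Z(\bc,T)>1$ for some $T$, so $K(\bc)>0$.

Finally, let $m=1$. The map $(t,y)\mapsto(|c|^{1/3}t,\ \operatorname{sign}(c)|c|^{-1/3}y)$ preserves $\mu_1$ and takes the parabola $y=ct^2/2$ to $y=t^2/2$. Almost surely it either preserves all colors or exchanges them. So $\bar Z(c,T)=\bar Z(1,|c|^{1/3}T)$, which gives $K(c)=\kappa|c|^{1/3}$. \qed

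\medskip\noindent
\textbf{Proof} of Theorem \ref{thm1}(a) and Theorem \ref{thm2}(a).\\
The claims about $\kappa$ are in Lemma \ref{const}. Let $J\subset R$ be a compact interval. In both theorems every limit $\nu$ has $\nu_x=\mu_m$ almost everywhere, by Theorem \ref{equi}. By (\ref{mean}), (\ref{count}) and (\ref{sand}), every limit point of $n^{-2/3}z_n(J)$ is within $|J|/T$ of $\int_JK(\bc(x))\dd x$. Since $T$ is arbitrary,
\begin{align}
\label{local}
n^{-2/3}z_n(J)\longrightarrow\int_JK(\bc(x))\dd x .
\end{align}
Given any subinterval of $[a,b]$ and $\varepsilon>0$, remove finitely many disjoint compact subintervals of $R$ so that the remainder $Y$ has $\int_Y|f''|^{1/3}\dd x<\varepsilon$. By Lemmas \ref{upper} and \ref{const}, $Y$ contributes $O(\varepsilon)$ to the normalized count and to the integral. Letting $\varepsilon\to0$ proves both statements. \qed

\medskip\noindent
\textbf{Proof} of Theorem \ref{thm1}(b).\\
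Every phrase costs $O(\log n)$ bits. A phrase whose offset and length both lie in $[n^{1/3}/\log n,\,n^{1/3}\log n]$ costs $(\frac23+o(1))\log_2n$ bits. It suffices to show that only $o(n^{2/3})$ phrases are not of this kind. There are $O(n^{2/3}/\log n)$ phrases that are too long, because the total length is $O(n)$. Call a phrase \emph{exceptional} if it is too short or its offset is outside the range.

Take a good sequence. Cover $[0,T+1]$ by the interiors of finitely many compact copied intervals, and let $\varepsilon<1$ be smaller than a Lebesgue number of this cover. By the first paragraph of the proof of Lemma \ref{limit}, for large $n$ a phrase starting over $t\in[0,T)$ includes all columns over $[t,t+\varepsilon]$. So it is not too short.

Suppose that such phrases have an offset outside the range for infinitely many $n$. Along a subsequence they all include the columns over one fixed open interval. This contradicts Lemma \ref{compact} and (\ref{offset}).

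Thus the number of exceptional starts over $[0,T)$ is eventually zero along every good sequence. It is bounded by $Z_n$. The argument for (\ref{mean}) and (\ref{count}) now shows that $J$ contains $o(n^{2/3})$ exceptional starts. Lemma \ref{upper} deals with the rest of $[a,b]$ as before. \qed

\medskip\noindent
\textbf{Proof} of Theorem \ref{thm1}(c).\\
Take $T=1$ and a compact interval $J\subset R$ of positive length. Suppose that $Z_n(x^n)$ is bounded along a good sequence. Then the columns over some fixed open interval are copyable along a subsequence. Lemma \ref{compact} and (\ref{offset}) give offsets of order $n^{1/3}$, which exceed $M$. So $Z_n(x^n)\to\infty$ along every good sequence. By tightness, Skorokhod's theorem and Fatou's lemma,
\[
n^{-2/3}z_n\ge\int_J(Z_n(x)-1)\dd x\longrightarrow\infty .
\]
\qed

\medskip\noindent
\textbf{Proof} of Theorem \ref{thm2}(b).\\
On compact subintervals of $R_1$ the independence condition holds automatically, so (\ref{local}) holds there. This gives the lower bound. Apart from the first, the phrases for the window $\sqrt n$ give blocks that are also copyable when $M=\infty$. Each contains at most one start of the unlimited parsing. The upper bound therefore follows from Theorem \ref{thm1}(a). \qed

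\medskip\noindent
\textbf{Proof} of Theorem \ref{thm2}(c).\\
Let $\lambda\in(0,1)$ be irrational. Define $f$ on $[0,2]$ by $f(x+1)=f(x)$ and
\[
f(x)=\begin{cases}\lambda\sin(\pi x/\lambda)&\text{if }0\le x\le\lambda,\\[2pt]
-(1-\lambda)\sin\big(\pi(x-\lambda)/(1-\lambda)\big)&\text{if }\lambda\le x\le1 .\end{cases}
\]
This function is admissible. At two points of $(0,1)$ with the same slope, the values of $1/f''$ have the irrational ratio $-\lambda/(1-\lambda)$. So the restriction to $[0,1]$ is non-resonant, and $n^{-2/3}z_n([0,1])$ tends to a limit $K_0$ by part (a).

If $n$ is an integer, the columns in $[1,2]$ form one copyable block, with $(q,p)=(n,0)$. Hence $n^{-2/3}z_n\to K_0$ along the integers.

Now let $2n$ be odd, and take a compact interval $J\subset R\cap(1,2)$ of positive length. For $x\in J$, the only earlier point with the same slope and the same second derivative is $x_i=x-1$. By periodicity,
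\[
\Phi_{n,x-1}(\mathcal G_n)=\Phi_{n,x}\big(\mathcal G_n+(1,0)\big).
\]
Since $2n$ is odd, $\bL_n(x)$ satisfies $\Lambda_i=\Lambda_m+e/2$ for some $e\in L\setminus2L$. This condition is closed in $X_m$, because $L/2L$ is finite, and it implies $\Lambda_i\ne\Lambda_m$.

Pass to a subsequence with a limit $\nu$ in Theorem \ref{equi}. Lemma \ref{break} applies to almost every $\nu_x$, so $\int Z(\bc(x),\bL,T)\dd\nu\ge3/2$ for some $T$. By (\ref{mean}) and (\ref{count}), along this subsequence
\[
\liminf n^{-2/3}z_n\ge K_0+\frac{|J|}{2T}>K_0 .
\]
\qed

\end{document}
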